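# Minimax Regret for Transferring a Shared Representation to a Finite-Armed Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from related tasks can shorten exploration in a new bandit task. We study $T$ source tasks and one target task whose $d$-dimensional parameters lie in a common $r$-dimensional subspace. Lin and Moothedath proved target regret $\widetilde O(\sqrt{rdN})$ over $N$ rounds from $n\gtrsim dr^2N$ almost noiseless Gaussian source samples. We determine the optimal trade-off between source data and target regret on a finite action set. For diverse source tasks with at least about $r$ samples each, and $n\gtrsim r\sqrt{dT}$ in total, a polynomial-time algorithm has regret

$$\widetilde O\Big(\sqrt{rN}+\frac{(rN)^{5/6}}{n^{1/3}}+\frac{r^{3/4}N}{\sqrt n}\Big).$$

The ambient dimension and the number of actions enter this bound only through logarithms. The source features may be sub-Gaussian and the noise may be of constant size. We prove that the bound is minimax optimal, up to logarithms, whenever it improves on learning without source data. We also show that it fails below the threshold $r\sqrt{dT}$.

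## 1 Introduction

A learner that has met many related tasks should need little exploration on the next one. A shared linear representation is the simplest model of this effect. It has an *upstream* stage, in which source data are summarized, and a *downstream* stage, in which the summary guides decisions in a target task. *This paper determines how much downstream regret a given amount of upstream data can remove.*

Lin and Moothedath [1] estimate the shared subspace spectrally and pass it to an optimistic algorithm. Their Theorem 5.2 gives target regret $\widetilde O(\sqrt{rdN})$ from $n\gtrsim\mu^2\kappa^4dr^2N$ source samples, where $\mu$ and $\kappa$ measure incoherence and conditioning. It assumes Gaussian source features, and a source noise variance that shrinks as the sample size grows. They leave more general features as an open problem.

Other published tools give a better bound, shown in the second row below. Both earlier bounds measure the quality of the representation by a subspace distance, which costs a factor of $d$ in source samples.

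| Method | Target regret, up to logarithms | Source samples |
|---|---|---|
| [1, Theorem 5.2] | $\sqrt{rdN}$ | $n\gtrsim dr^2N$ |
| Estimator of [2] with LowOFUL [3] | $r\sqrt N+N\sqrt{dr/n}$ | nontrivial for $n\gtrsim dr$ |
| This paper | $\sqrt{rN}+(rN)^{5/6}n^{-1/3}+r^{3/4}Nn^{-1/2}$ | $n\gtrsim r\sqrt{dT}$ |

The table concerns well-conditioned source tasks with at least about $r$ samples each. The last row hides logarithms of the number of actions, which is finite in the formulation of [1]. Remark 5.4 treats very large action sets.

We make three contributions.

1. We turn the source data into independent noisy copies of one $d\times r$ feature matrix. This works for isotropic sub-Gaussian features and constant noise. It also works with too few samples to estimate the shared subspace.

2. We give an elimination algorithm that uses one copy as an instrument for another. It attains the last row of the table. In particular, $\widetilde O(rN+r\sqrt{dT})$ source samples give regret $\widetilde O(\sqrt{rN})$, the optimal rate when the subspace is known.

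3. We prove a lower bound for each of the three terms. We also prove a phase transition: for $n\ll r\sqrt{dT}$, the factor $r^{3/4}$ in the last term rises to $r^{1/2}T^{1/4}$.

## 2 Related Work

Rates for learning a shared subspace from regression tasks were obtained by Tripuraneni et al. [4] and sharpened by Niu et al. [2]. Products of independent replicas, which we use throughout, appear in [2, 5, 6]. Cai and Zhang [7] showed that one singular subspace of a rectangular matrix can be estimable when the other is not. Our upstream step relies on that phenomenon.

Besides [1], the closest work is that of Kausik et al. [6]. From $T$ logged trajectories they obtain regret $\widetilde O(\min\{d\sqrt N,\ r\sqrt N+N\sqrt{dr/T}\})$, up to coverage constants, and they give a matching lower bound in their model. These rates place no restriction on the number of actions. Cella et al. [8] study transfer with stochastic contexts and a greedy policy. The works [9, 10, 11] bound regret summed over many tasks, which is a different objective.

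Jedra et al. [12] use entrywise subspace bounds to reduce low-rank bandits to misspecified linear bandits. In general, misspecification is amplified by the square root of the dimension [13, 14]. Applying this reduction after our upstream step gives regret $\widetilde O(\sqrt{rN}+rN/\sqrt n)$. That is already optimal for $n\gtrsim rN$. For smaller $n$, our algorithm improves it by a factor of up to $r^{1/4}$.

Several of our tools are standard. Using a repeated measurement as an instrument is classical in errors-in-variables regression [15]. Regularizing differently inside and outside an estimated subspace is the idea of LowOFUL [3]. We use phased elimination [16] with a separate robust estimate for each action, as in [17]. Our lower bounds adapt the nearly orthogonal instances of [13, 14] and the second-moment method for regression [18].

## 3 Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$-th largest singular value. The canonical basis vectors are $e_i$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

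**Source tasks:** Task $t\in[T]$ has parameter $\theta_t^\star\in\mathbb R^d$. The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has rank $r$. Random exploration provides $N_1$ samples
$$y_{i,t}=x_{i,t}^\top\theta_t^\star+\eta_{i,t}$$
from each task, so $n=N_1T$.

**Target task:** The target parameter $\theta^\star$ lies in the column space of $\Theta^\star$. The action set $\mathcal X$ is a fixed, known set of at most $K\ge2$ vectors in the unit ball. In round $i\in[N]$, the learner plays $x_i\in\mathcal X$ and observes $y_i=x_i^\top\theta^\star+\eta_i$. The noises $\eta_i$ are independent and centered, with variance at most one. The regret is
$$\mathcal R_N=\sum_{i=1}^N\Big(\max_{x\in\mathcal X}x^\top\theta^\star-x_i^\top\theta^\star\Big).$$

**Assumption 3.1 (Source features and noise).** All $x_{i,t}$ and $\eta_{i,t}$ are independent, with $\mathbb E[x_{i,t}x_{i,t}^\top]=I$ and $\mathbb E\eta_{i,t}=0$. The sub-Gaussian norms of $\eta_{i,t}$ and of $u^\top x_{i,t}$, for every unit vector $u$, are at most $2$.

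**Assumption 3.2 (Norms and diversity).** We have $\|\theta^\star\|\le1$, $\|\theta_t^\star\|\le1$ for all $t$, and $\sigma_r(\Theta^\star)^2\ge\nu T$. The learner knows $r$ and $\nu>0$.

Necessarily $\nu\le1/r$. The abstract and the table take $\nu\asymp1/r$. Our results are expressed through
$$\gamma=\nu N_1,\qquad \chi=\frac{N}{\gamma T},\qquad D(\chi)=r+r\chi^{2/3}+\sqrt r\,\chi .$$
Here $\gamma$ is the per-task signal-to-noise ratio in the weakest direction, and $\chi$ compares the target horizon with the total source information. For a confidence level $\delta\in(0,1)$, put $\Lambda=\log(16dTKN/\delta)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$.

## 4 Multi-Task Representation Learning with Independent Copies

### 4.1 Proposed Upstream Algorithm

Set
$$J=\lfloor\log_2K\rfloor+1,\qquad n_b=3+4J(\lfloor\log_2N\rfloor+1),\qquad \delta_1=\frac{\delta}{100Kn_b}.$$
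The downstream algorithm needs only the following property of its input.

**Definition 4.1.** A random matrix $Z=\Phi+E$ is an *$\varepsilon$-copy* of $\Phi$ if, for each pair of deterministic matrices $P,Q$ of compatible sizes, with probability at least $1-\delta_1$,
$$\|PEQ\|_F\le\varepsilon\|P\|_F\|Q\|_F,\qquad \|PEQ\|\le\varepsilon\big(\|P\|_F\|Q\|+\|P\|\|Q\|_F\big).\tag{1}$$

This property is preserved by transposition, and by right multiplication by a fixed matrix with orthonormal columns. By conditioning, (1) also applies to random $P,Q$ that are independent of $E$.

Let $m=\lfloor N_1/n_b\rfloor$ and $\varepsilon_0=C_0\Lambda^2/\sqrt m$, where $C_0$ is the constant of Lemma A.2.

**Algorithm 1: Independent copies of the representation** (parameter $p\in\{r,T\}$)

1. Split each task's samples into $n_b$ batches of size $m$. For batch $b$, let $Y_b\in\mathbb R^{d\times T}$ have as its column $t$ the batch average of $y_{i,t}x_{i,t}$.
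2. If $p=T$, set $V=I_T$ and $s_0^2=\nu T$.
3. If $p=r<T$, set $s_0^2=\nu T/(4+64\varepsilon_0^2/\nu)$ and choose $V\in\mathbb R^{T\times r}$ as follows.
   - If $T\le d$, take the top $r$ eigenvectors of $\operatorname{sym}(Y_1^\top Y_2)$.
   - If $T>d$, let $\widehat B$ hold the top $r$ eigenvectors of $\operatorname{sym}(Y_1Y_2^\top)$. Take an orthonormal basis of the column space of $Y_3^\top\widehat B$, completed arbitrarily if needed.
4. Return $\varepsilon=\varepsilon_0/s_0$ and the matrices $Y_bV/s_0$ for $b\ge4$.

### 4.2 Main Result and Guarantees for Algorithm 1

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold and $N_1\ge C\Lambda^2$. If $p<T$, suppose also that*
$$\gamma^2T\ge C\Lambda^{12}d.\tag{2}$$
*Let $\Phi=\Theta^\star V/s_0$. With probability at least $1-6\delta_1$ over the first three batches, $\theta^\star=\Phi a$ for some $a$ with $\|a\|\le1$. Given those batches, the returned matrices are independent $\varepsilon$-copies of $\Phi$. Moreover,*
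$$\varepsilon^2N\le C\Lambda^{12}(1+1/\gamma)\chi\quad(p=r),\qquad\qquad \varepsilon^2N\le C\Lambda^6\chi\quad(p=T).$$

For $\nu\asymp1/r$, condition (2) reads $n\gtrsim r\sqrt{dT}$ up to logarithms.

### 4.3 Proof Sketch (Details in Appendices A and B)

A product of independent batches is an unbiased estimate of a Gram matrix of $\Theta^\star$. Under (2), the smaller of the two Gram matrices is estimated to constant relative accuracy. That accuracy suffices because an imperfect $V$ creates no bias. Whenever $\Theta^\star V$ has rank $r$, its column space is exactly the shared subspace.

## 5 Transfer Learning by Instrumented Elimination

### 5.1 Proposed Downstream Algorithm

Define
$$k=r+(r\sqrt p\,\varepsilon^2N)^{2/3}+(rp\,\varepsilon^2N)^{1/2},\qquad \omega=\sqrt{p/k},$$
$$\lambda=2000\,\varepsilon^2(\omega+\omega^2),\qquad \beta=8\sqrt{r\lambda}+30\,\varepsilon p^{1/4}.$$

**Weights and scores:** For a nonempty set $\mathcal S\subseteq\mathcal X$, put
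$$\Sigma=\frac1{|\mathcal S|}\sum_{x\in\mathcal S}xx^\top,\qquad R=(I+k\Sigma)^{-1},\qquad \Gamma=\Sigma R.$$
Given four copies $Z_1,\dots,Z_4$, put $\widehat M=(\lambda I+Z_1^\top\Gamma Z_2)^\dagger$ and
$$v_x=kRx+RZ_1\widehat M^\top Z_3^\top Rx,\qquad \widehat h_x=x^\top RZ_3\widehat MZ_4^\top Rx.\tag{3}$$

If $x_i$ is uniform on $\mathcal S$, then $(v_x^\top x_i)y_i$ has mean $v_x^\top\Sigma\theta^\star$, which is meant to approximate $x^\top\theta^\star$. The first part of $v_x$ uses target data alone and handles the directions in which $\Sigma$ exceeds $1/k$. The second part handles the remaining directions by a ridge regression on $Z_2$, with $Z_1$ as instrument. A small score $\widehat h_x$ certifies that the approximation is good.

**Algorithm 2: Instrumented elimination**

Set $\mathcal A=\mathcal X$ and $n_g=\lceil8\log(1/\delta_1)\rceil$. Run the following phases $j=1,2,\dots$, stopping after $N$ rounds.

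1. Set $\mathcal S=\mathcal A$. While $\mathcal S\neq\emptyset$, make the following *pass*.
   - Take four unused copies and compute (3). Let $\mathcal C$ consist of the $\lceil|\mathcal S|/2\rceil$ actions in $\mathcal S$ with the smallest scores.
   - Play $n_g$ blocks of $2^j$ actions, drawn independently and uniformly from $\mathcal S$.
   - For $x\in\mathcal C$, let $\widehat f(x)$ be the median of the block averages of $(v_x^\top x_i)y_i$.
   - Remove $\mathcal C$ from $\mathcal S$.
2. Let $\beta_j=\beta+17\sqrt{k/2^j}$. Keep in $\mathcal A$ only the actions with $\widehat f(x)\ge\max_{x'\in\mathcal A}\widehat f(x')-2\beta_j$.

Both algorithms consist of polynomially many standard matrix and sorting operations.

### 5.2 Main Results and Guarantees for Algorithm 2

**Theorem 5.1.** *Let $\Phi\in\mathbb R^{d\times p}$ have rank at most $r\le p$, and let $\theta^\star=\Phi a$ with $\|a\|\le1$. Fix $\mathcal S$, and let $Z_1,\dots,Z_4$ be independent $\varepsilon$-copies of $\Phi$. With probability at least $1-20K\delta_1$, every $x\in\mathcal C$ satisfies*
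$$|v_x^\top\Sigma\theta^\star-x^\top\theta^\star|\le\beta,\qquad v_x^\top\Sigma v_x\le36k.$$

**Theorem 5.2 (Target regret).** *Suppose Assumptions 3.1 and 3.2 hold and $N_1\ge C\Lambda^2$. Run Algorithms 1 and 2. Each of the following holds with probability at least $1-\delta$.*

*(a) If (2) holds and $p=r$, then*
$$\mathcal R_N\le C\Lambda^6\sqrt{N\,D\big((1+1/\gamma)\chi\big)}.$$

*(b) If $p=T$, then for every $d$,*
$$\mathcal R_N\le C\Lambda^6\sqrt{N\big(r+(r\sqrt T\chi)^{2/3}+\sqrt{rT\chi}+\sqrt T\chi\big)}.$$

For $\nu\asymp1/r$ and $N_1\gtrsim r$, part (a) is the bound in the abstract.

**Remark 5.3.** Optimal transfer does not require an accurate subspace estimate. Take $r=1$, $\nu\asymp1$, $T=N=\sqrt d$, and $N_1=\widetilde\Theta(d^{1/4})$. The regret is $\widetilde O(\sqrt N)$, although all tasks together provide only $\widetilde O(d^{3/4})$ observations in dimension $d$.

**Remark 5.4.** When $\log K$ is polynomially large, one should use LowOFUL instead of Algorithm 2. For 1-sub-Gaussian noise, and a parameter in the unit ball within distance $b$ of a known $r$-dimensional subspace, LowOFUL has regret $\widetilde O(r\sqrt N+bN)$ on any action set in the unit ball [3, Corollary 1]. Run Algorithm 1 with $p=r$ and with $K$ replaced by $2$. One copy $Z$ satisfies $\|\theta^\star-Za\|\le\varepsilon\sqrt d$ by (1). This recovers the second row of the table under our assumptions, with no dependence on $K$. We do not claim that rate as new.

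### 5.3 Proof Sketch (Details in Appendices C and D)

The matrix $\Gamma$ has Frobenius norm at most $k^{-1/2}$. Hence the noise in $Z_1^\top\Gamma Z_2$ averages out, and for $p=r$ a ridge parameter $\lambda\asymp\varepsilon^2\sqrt{r/k}$ suffices. Half of the actions have ridge leverage at most $2r$, and the scores estimate leverage up to an additive term of order $\varepsilon^2\sqrt r/\lambda$. After $N$ samples, the squared error of a selected action is therefore of order
$$\frac kN+r\varepsilon^2\sqrt{\frac rk}+\varepsilon^2\sqrt r.$$
Optimizing over $k\ge r$ gives the three terms of $D$.

## 6 Lower Bounds

### 6.1 Main Results

In this section, the source features and all noises are standard Gaussian. Let $\mathfrak R$ be the infimum over policies of the largest expected target regret. The maximum ranges over action sets of size at most $K$ and instances satisfying Assumption 3.2. A policy may use all the source data and unlimited computation.

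**Theorem 6.1.** *Let $d\ge4r$, $T\ge r$, and $\nu\le1/(8r)$.*

*(a) If $\gamma^2T\ge d$, then*
$$\mathfrak R\ge c\sqrt{N\min\{D(\chi),d,K,N\}/\log(2d)}.$$

*(b) If $\gamma^2T\le cd$ and $T\ge32r$, then*
$$\mathfrak R\ge c\sqrt{N\min\{r+\sqrt T\chi,\,d,K,N\}}.$$

**Corollary 6.2 (Minimax regret).** *Let $d\ge4r$, $T\ge r$, $\nu\le1/(8r)$, and $N_1\ge C\Lambda^2$ with $\delta=1/(2N)$. If $\gamma\ge1$ and (2) holds, then*
$$\mathfrak R=\widetilde\Theta\Big(\sqrt{N\min\{r+r\chi^{2/3}+\sqrt r\,\chi,\ d,\ K,\ N\}}\Big).$$
*If instead $\gamma^2T\le cd$, $T\ge32r$, and $\chi\ge r^{3/2}$, then*
$$\mathfrak R=\widetilde\Theta\Big(\sqrt{N\min\{\sqrt T\chi,\ d,\ K,\ N\}}\Big).$$

The three terms of $D$ dominate for $\chi\le1$, for $1\le\chi\le r^{3/2}$, and for $\chi\ge r^{3/2}$, respectively. In particular, the known-subspace rate requires $n\gtrsim N/\nu$ up to logarithms, unless $\min\{d,K,N\}=\widetilde O(r)$.

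### 6.2 Proof Sketch (Details in Appendix E)

Each construction hides one good action among $k$. The term $r\chi^{2/3}$ is the delicate one. We give every action an independent Gaussian latent vector, and align the target with the latent vector of action $i$. The source data alone are then independent of $i$. However, the rewards of the other actions could reveal $i$ when combined with the source data. A coupling shows that this information amounts to shifting each of their means by $O(N^{-1/2})$, which $N$ rounds cannot detect reliably.

## 7 Conclusion

We determined, up to logarithms, the minimax regret of transferring a shared representation to a finite-armed linear bandit when $\gamma\ge1$ and (2) holds. Relative to [1], the regret falls from $\sqrt{rdN}$ to $\sqrt{rN}$ while the source sample size falls from $dr^2N$ to $rN+r\sqrt{dT}$. Neither Gaussian features nor vanishing noise is needed.

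Our bounds need not match when $\gamma<1$ above the threshold, or when $\chi<r^{3/2}$ below it. The lower bounds concern passively collected source data with constant noise. We have not optimized the powers of $\log K$, and we have not treated action sets that change over time.

## A Preliminaries

**Proposition A.1** (Matrix Bernstein [19, Theorem 1.6]). *Let $S_t$ be independent centered $d_1\times d_2$ matrices with $\|S_t\|\le b$. Suppose that $\|\sum_t\mathbb ES_tS_t^\top\|$ and $\|\sum_t\mathbb ES_t^\top S_t\|$ are at most $v$. Then for $u\ge0$,*
$$\mathbb P\Big(\Big\|\sum_tS_t\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

**Lemma A.2.** *For a sufficiently large absolute constant $C_0$, each $Y_b$ is an $\varepsilon_0$-copy of $\Theta^\star$.*

*Proof.* Let $E=Y_b-\Theta^\star$ and $q=2\log(8(d+T)/\delta_1)\le C\Lambda$. For fixed $u$, the variables $y_{i,t}u^\top x_{i,t}-u^\top\theta_t^\star$ are independent and centered, with sub-exponential norm at most $C\|u\|$. The scalar Bernstein inequality gives $\|u^\top Ev\|_{L_s}\le Cs\|u\|\|v\|/\sqrt m$ for all $s\ge2$. Minkowski's inequality, applied to the sum of squared entries, then gives
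$$\big\|\,\|PEQ\|_F\big\|_{L_s}\le Cs\|P\|_F\|Q\|_F/\sqrt m.\tag{4}$$
Markov's inequality with $s=q$ proves the first part of (1), with failure probability $e^{-q}$.

For the second part, singular value decompositions let us assume that $P$ has at most $d$ rows and $Q$ has at most $T$ columns. Put
$$\psi=(\|P\|_F\|Q\|+\|P\|\|Q\|_F)/\sqrt m,\qquad S_t=PEe_te_t^\top Q.$$
The $S_t$ are independent and centered, and they sum to $PEQ$. Each column of $E$ has covariance at most $(C/m)I$, so
$$\sum_t\mathbb ES_tS_t^\top\preceq\frac Cm\|Q\|_F^2PP^\top,\qquad \sum_t\mathbb ES_t^\top S_t\preceq\frac Cm\|P\|_F^2Q^\top Q.$$
Both matrices have norm at most $C\psi^2$.

Let $S_t'=S_t\mathbf 1\{\|S_t\|\le Cq\psi\}$. By (4), $\mathbb P(S_t'\ne S_t)\le e^{-q}$ and $\mathbb E\|S_t\|^2\le C\psi^2$. Cauchy–Schwarz gives $\sum_t\|\mathbb ES_t'\|\le CT\psi e^{-q/2}\le C\psi$. Truncating and centering do not increase the two second-moment matrices. Proposition A.1, applied to $S_t'-\mathbb ES_t'$, therefore yields $\|PEQ\|\le Cq^2\psi$. The total failure probability is at most $(1+d+2T)e^{-q}\le\delta_1$. ∎

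**Lemma A.3.** *Let $Z_1,Z_2$ be independent $\varepsilon$-copies of $\Phi\in\mathbb R^{d\times p}$, and fix $\Gamma\succeq0$. Put $H=\Phi^\top\Gamma\Phi$ and $M=(\lambda I+H)^{-1}$, where $\lambda>0$ and*
$$\lambda\ge2000\,\varepsilon^2(\sqrt p\|\Gamma\|_F+p\|\Gamma\|).$$
*With probability at least $1-4\delta_1$,*
$$\|M^{1/2}(Z_1^\top\Gamma Z_2-H)M^{1/2}\|\le1/8.$$

*Proof.* Write $Z_j=\Phi+E_j$, so that
$$Z_1^\top\Gamma Z_2-H=\Phi^\top\Gamma E_2+E_1^\top\Gamma\Phi+E_1^\top\Gamma E_2.$$
The matrix $P=M^{1/2}\Phi^\top\Gamma$ has $p$ rows and norm at most $\|\Gamma\|^{1/2}$. By (1), $\|PE_j\|\le2\varepsilon\sqrt{p\|\Gamma\|}$. Since $\|M\|\le1/\lambda$, the first two terms together contribute at most $4/\sqrt{2000}$.

For the last term, apply (1) to $E_2$ given $E_1$, and then to $E_1$:
$$\|E_1^\top\Gamma E_2\|\le\varepsilon(\|\Gamma E_1\|_F+\sqrt p\|\Gamma E_1\|)\le\varepsilon^2(2\sqrt p\|\Gamma\|_F+p\|\Gamma\|)\le\lambda/1000.$$
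Finally, $4/\sqrt{2000}+1/1000<1/8$. ∎

## B Proof of Theorem 4.2

The claim about copies follows from Lemma A.2 and the independence of the batches. The bounds on $\varepsilon^2N$ follow from $\varepsilon_0^2\le C\Lambda^6/N_1$.

It remains to prove $\sigma_r(\Theta^\star V)\ge s_0$. This implies that $\Phi$ has the same column space as $\Theta^\star$, and that $a=\Phi^\dagger\theta^\star$ has norm at most one. The case $p=T$ is immediate. Let $p=r<T$ and $\sigma^2=\nu T$. Condition (2) gives $\sigma^2\ge4000\,\varepsilon_0^2\sqrt{dT}$.

**Case $T\le d$.** Apply Lemma A.3 to $Y_1,Y_2$ with $\Gamma=I_d$ and $\lambda=\sigma^2$. Put $H=\Theta^{\star\top}\Theta^\star$ and $\widehat H=\operatorname{sym}(Y_1^\top Y_2)$. Every unit vector $v$ then satisfies
$$|v^\top(\widehat H-H)v|\le(\sigma^2+v^\top Hv)/8.$$
Taking $v$ in the row space of $\Theta^\star$ shows that the $r$-th eigenvalue of $\widehat H$ is at least $3\sigma^2/4$. Hence every unit $v$ in the span of $V$ has $\frac34\sigma^2\le\frac98v^\top Hv+\frac18\sigma^2$. This gives $\sigma_r(\Theta^\star V)\ge\sigma/2\ge s_0$.

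**Case $T>d$.** The same argument applied to the transposes gives $\sigma_r(\Theta^{\star\top}\widehat B)\ge\sigma/2$. Let $\Pi$ be the projection onto the row space of $\Theta^\star$, and put $E_3=Y_3-\Theta^\star$. By (1),
$$\|\Pi E_3^\top\widehat B\|\le2\varepsilon_0\sqrt r\le\sigma/4,\qquad \|E_3^\top\widehat B\|\le2\varepsilon_0\sqrt T.$$
For $v=Y_3^\top\widehat Bu$, it follows that $\|\Pi v\|\ge\sigma\|u\|/4$ and $\|(I-\Pi)v\|\le2\varepsilon_0\sqrt T\|u\|$. Thus $Y_3^\top\widehat B$ has rank $r$, and
$$\|\Theta^\star v\|^2\ge\sigma^2\|\Pi v\|^2\ge\frac{\sigma^2\|v\|^2}{1+64\varepsilon_0^2/\nu}\ge s_0^2\|v\|^2.$$
In either case, (1) was used at most six times. ∎

## C Proof of Theorem 5.1

Write $Z_j=\Phi+E_j$. We use (1) at most $20K$ times below, always with $P,Q$ independent of the noise matrix in question. We work on the event that all these inequalities hold. Those involving an action are imposed for every $x\in\mathcal S$, so the dependence of $\mathcal C$ on the copies causes no difficulty.

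Since $\operatorname{tr}\Sigma\le1$, we have
$$\|Rx\|\le1,\quad k\Gamma=I-R,\quad R\Sigma R\preceq\Gamma\preceq I/k,\quad \operatorname{tr}\Gamma\le1,\quad \|\Gamma\|_F\le k^{-1/2}.$$
Let $H=\Phi^\top\Gamma\Phi$ and $M=(\lambda I+H)^{-1}$. Our choice of $\lambda$ satisfies the condition of Lemma A.3. Hence $\lambda I+Z_1^\top\Gamma Z_2$ is invertible, and
$$\widehat M=M^{1/2}FM^{1/2}\quad\text{with}\quad\|F-I\|\le1/7.\tag{5}$$
Put $\psi_x=\Phi^\top Rx$, $h_x=\psi_x^\top M\psi_x$, and $b=\varepsilon^2\sqrt p/\lambda$.

**Step 1: selected actions have small leverage.** Expanding (3),
$$\widehat h_x=\psi_x^\top\widehat M\psi_x+\psi_x^\top\widehat ME_4^\top Rx+x^\top RE_3\widehat M\psi_x+x^\top RE_3\widehat ME_4^\top Rx.$$
By (5), the first term is within $h_x/7$ of $h_x$. By (1) and (5), each of the next two is at most $2\varepsilon\sqrt{h_x/\lambda}\le2\sqrt{bh_x}$ in absolute value. Two applications of (1) bound the last by $\varepsilon^2\|\widehat M\|_F\le2b$. Since $4\sqrt{bh_x}\le h_x/4+16b$,
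$$|\widehat h_x-h_x|\le h_x/2+18b.$$

The average of $h_x$ over $\mathcal S$ is $\operatorname{tr}(M\Phi^\top R\Sigma R\Phi)\le\operatorname{tr}(MH)\le r$. So at least $\lceil|\mathcal S|/2\rceil$ actions have $h_x\le2r$, and their scores are at most $3r+18b$. Every $x\in\mathcal C$ therefore has score at most $3r+18b$, which gives
$$h_x\le6r+72b.\tag{6}$$

**Step 2: bias.** Let $\widehat a=\widehat MZ_1^\top\Gamma\Phi a$, which does not depend on $E_3$. Using $k\Gamma=I-R$,
$$v_x^\top\Sigma\theta^\star-x^\top\theta^\star=\psi_x^\top(\widehat a-a)+x^\top RE_3\widehat a.\tag{7}$$
Substituting $\Phi=Z_2-E_2$ in the definition of $\widehat a$ gives
$$\widehat a-a=-\widehat M(\lambda a+Z_1^\top\Gamma E_2a).$$
We have $\|M^{1/2}\Phi^\top\Gamma\|_F\le\omega$, and (1) gives $\|\Gamma E_1\|_F\le\varepsilon\omega$. Applying (1) to $E_2$,
$$\|M^{1/2}Z_1^\top\Gamma E_2a\|\le\varepsilon\|M^{1/2}Z_1^\top\Gamma\|_F\le\varepsilon\omega+\varepsilon^2\omega/\sqrt\lambda\le\sqrt\lambda.$$
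Also $\|\lambda M^{1/2}a\|\le\sqrt\lambda$. By (5), $\|M^{-1/2}(\widehat a-a)\|\le3\sqrt\lambda$, and in particular $\|\widehat a\|\le4$. By (1) and (6), the absolute value of (7) is at most
$$3\sqrt{\lambda h_x}+4\varepsilon\le3\sqrt{6r\lambda+72\varepsilon^2\sqrt p}+4\varepsilon\le\beta.$$

**Step 3: variance.** Let $k_0=k\omega/(1+\omega)$. Then
$$b\le\varepsilon^2p/\lambda=k_0/2000,\qquad r\le\min\{k,\sqrt{kp}\}\le2k_0.$$
By (1) and (6),
$$\|M^{1/2}Z_3^\top Rx\|\le\sqrt{h_x}+\varepsilon\sqrt{p/\lambda}\le3.5\sqrt{k_0},$$
$$\|\Gamma^{1/2}Z_1M^{1/2}\|\le1+\varepsilon(1+\omega)/\sqrt\lambda\le1.1\sqrt{k/k_0}.$$
Combining these with (5) and $R\Sigma R\preceq\Gamma\preceq I/k$,
$$\|\Sigma^{1/2}v_x\|\le\sqrt k+\tfrac87\cdot1.1\cdot3.5\sqrt k\le6\sqrt k.\qquad∎$$

## D Proof of Theorem 5.2

Each pass at least halves $\mathcal S$, so a phase has at most $J$ passes. At most $\lfloor\log_2N\rfloor+1$ phases begin. The $n_b-3$ copies therefore suffice.

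Work on the event of Theorem 4.2. Given the past, the set $\mathcal S$ of a pass is fixed and its four matrices are independent $\varepsilon$-copies. So Theorem 5.1 applies to each pass.

When its conclusion holds, $(v_x^\top x_i)y_i$ has second moment at most $2v_x^\top\Sigma v_x\le72k$ for every $x\in\mathcal C$. By Chebyshev's inequality, a block average in phase $j$ deviates from its mean by more than $17\sqrt{k/2^j}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_g/8}\le\delta_1$.

The total failure probability is at most $(6+6Kn_b)\delta_1\le\delta$. Outside the failure event, $|\widehat f(x)-x^\top\theta^\star|\le\beta_j$ for every active $x$ in every completed phase $j$.

An optimal action is then never eliminated, and every action played in phase $j$ has gap at most $4\beta_{j-1}$. This also holds for $j=1$, since $\beta_0\ge17$. If round $i$ belongs to phase $j$, then $i\le Jn_g2^{j+1}$, so its gap is at most $4\beta+136\sqrt{Jn_gk/i}$. Summing over rounds,
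$$\mathcal R_N\le4\beta N+272\sqrt{Jn_gkN}.$$
The definition of $k$ gives
$$Nr\lambda=2000\Big(\frac{r\sqrt p\,\varepsilon^2N}{\sqrt k}+\frac{rp\,\varepsilon^2N}{k}\Big)\le4000k.$$
Since $Jn_g\le C\Lambda^2$,
$$\mathcal R_N\le C\sqrt{N(\Lambda^2k+\sqrt p\,\varepsilon^2N)}.$$
Both parts follow from the bounds on $\varepsilon^2N$ in Theorem 4.2. For (a), we also use $z^{1/2}\le1+z^{2/3}$. ∎

## E Proofs of Theorem 6.1 and Corollary 6.2

In the proof of Theorem 6.1, $k$ denotes the number of actions in a hard instance. Call an instance *admissible* if it has the structure of Section 3 and satisfies Assumption 3.2.

### E.1 Two lemmas

Fix $k$ orthonormal actions, with $2\le k\le K$. For a random instance, let $\mathcal D$ be the source data it generates and $f\in\mathbb R^k$ its vector of mean target rewards.

**Lemma E.1.** *Fix the law of a pair $(\mathcal D_0,f_0)$. Suppose that for each $i\in[k]$, some random instance and its data can be coupled with this pair so that, with probability at least $3/4$:*

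1. *the instance is admissible and $\mathcal D=\mathcal D_0$;*
2. *$f(i)\ge f(l)+s$ for all $l\ne i$;*
3. *$|f(i)-f_0(i)|\le\frac16\sqrt{k/N}$, and $|f(l)-f_0(l)|\le\frac1{6\sqrt N}$ for all $l\ne i$.*

*Then $\mathfrak R\ge sN/8$.*

*Proof.* Fix a policy, and let $n_l$ count its plays of action $l$. In the reference run, it receives data $\mathcal D_0$ and rewards with means $f_0$. Choose $i$ with $\mathbb E_0n_i\le N/k$. Use the coupling for this $i$, and call the stated event $\mathcal E$.

Condition on the coupled variables. On $\mathcal E$, the chain rule bounds the relative entropy of the reference run with respect to the actual run by
$$\frac12\Big(\frac{k}{36N}\,\mathbb E_0[n_i\mid\mathcal D_0,f_0]+\frac1{36}\Big).$$
This has mean at most $1/36$. By the Pinsker and Jensen inequalities, the conditional total variation distance satisfies $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{TV}]\le\sqrt{1/72}<1/8$. In the actual run, therefore, $\mathbb E[\mathbf 1_{\mathcal E}n_i]\le N/2+N/8$, and
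$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal R_N]\ge s(3N/4-5N/8)=sN/8.$$
Regret is nonnegative and $\mathcal E$ implies admissibility. So some admissible instance has expected regret at least $sN/8$. ∎

**Lemma E.2.** *Let $h$ be a random vector whose norm is a constant at most one. Let $\varsigma_j$ be independent uniform signs, independent of $h$, and let $\vartheta_j$ be fixed vectors. Under $P$, group $j$ consists of $m_j$ samples $y=x^\top(\vartheta_j+\varsigma_jh)+\eta$ with standard Gaussian $x$ and $\eta$. Under $P_0$, it consists of samples $y=x^\top\vartheta_j+\eta'$ with $\eta'\sim\mathcal N(0,1+\|h\|^2)$. If $h'$ is an independent copy of $h$, then*
$$4\,\mathrm{TV}(P,P_0)^2\le\mathbb E\exp\Big(2\langle h,h'\rangle^2\sum_jm_j^2\Big)-1.$$

*Proof.* Subtract $x^\top\vartheta_j$ from the responses, and put $v=1+\|h\|^2$. Under parameter $h$, the vector $(x,y/\sqrt v)$ is centered Gaussian with covariance $I+A_h$, where
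$$A_h=v^{-1/2}\begin{pmatrix}0&h\\h^\top&0\end{pmatrix},\qquad\|A_h\|<1.$$
Under $P_0$ it is standard Gaussian. For a single sample, Gaussian integration gives
$$\int\frac{p_hp_{h'}}{p_0}=\det(I-A_hA_{h'})^{-1/2}=\frac1{1-z},\qquad z=\frac{\langle h,h'\rangle}{v}\in[-\tfrac12,\tfrac12].$$
Averaging over the signs, group $j$ contributes
$$\tfrac12\big[(1-z)^{-m_j}+(1+z)^{-m_j}\big]\le e^{m_jz^2}\cosh(m_jz)\le e^{2m_j^2z^2}.$$
Multiply over the groups, average over $h,h'$, and use $4\,\mathrm{TV}^2\le\mathbb E_{P_0}(dP/dP_0)^2-1$. ∎

### E.2 Common construction

Let $u_1,\dots,u_r$ be the last $r$ canonical basis vectors. Split the tasks into $r$ groups with sizes between $T/(2r)$ and $2T/r$. Let $m_j$ be the number of samples in group $j$, and put $\alpha^2=2\nu r$. Then
$$m_j\ge N_1T/(2r),\qquad \alpha^2m_j\le4\gamma T=4N/\chi.\tag{8}$$

Except in Section E.5, every task in group $j$ has parameter $\alpha b_j$, where $b_j=u_j+\phi_j$ and $\phi_j\in\operatorname{span}(e_1,\dots,e_k)$, with $k\le d/2$. Since $\sigma_r([b_1\cdots b_r])\ge1$, we have $\sigma_r(\Theta^\star)^2\ge\nu T$. The source parameters have norm at most one whenever all $\|\phi_j\|\le1$.

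First take $\phi_j=0$, actions $\pm u_1$, and $\theta^\star=\pm u_1/(2\sqrt N)$. The two instances have relative entropy $1/2$ and gap $N^{-1/2}$. Hence $\mathfrak R\ge\sqrt N/4$.

It now suffices to consider integers $2\le k\le\min\{d/2,K,N\}$ that are bounded by one of the terms $r$, $\sqrt r\chi$, $r\chi^{2/3}$, or $\sqrt T\chi$. We prove $\mathfrak R\ge c\sqrt{kN}$ in each case, losing a factor $\sqrt{\log(2k)}$ for the third term only.

### E.3 The terms $r$ and $\sqrt r\chi$

Suppose $k\le r$. Take $\phi_j=0$, actions $u_1,\dots,u_k$, and $\theta^\star=su_i$ with $s=\frac16\sqrt{k/N}$. The source data do not depend on $i$, so Lemma E.1 applies with $f_0=0$.

From now on the actions are $e_1,\dots,e_k$, and $c_0\le1/16$ is a small constant. Suppose $k\le\sqrt r\chi$. Put $s=c_0\sqrt{k/N}$, draw independent uniform signs $\varsigma_j$, and set
$$\phi_j=\frac{2s\varsigma_j}{\sqrt r}e_i,\qquad \theta^\star=\frac1{2\sqrt r}\sum_j\varsigma_jb_j.$$
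This instance is admissible and has $f=se_i$.

Apply Lemma E.2 with $\vartheta_j=\alpha u_j$ and $h=2\alpha se_i/\sqrt r$. The law $P_0$ does not depend on $i$. By (8), $m_j\|h\|^2\le16c_0^2/\sqrt r$, so $4\,\mathrm{TV}^2\le e^{512c_0^4}-1$. For small $c_0$, a maximal coupling with $\mathcal D_0\sim P_0$ satisfies Lemma E.1 with $f_0=0$.

### E.4 The term $r\chi^{2/3}$

Assume $\gamma^2T\ge d$ and $k\le r\chi^{2/3}$. Put $L=\log(2k)$, and let $C_1$ be a large constant.

If $k>r^2$, then $\chi>r^{3/2}$ and hence $k\le\sqrt r\chi$. By Section E.3, we may therefore assume $r<k\le r^2$. If $r<C_1L$, then $k\le C_1Lr$, and the bound $c\sqrt{rN}$ suffices. So we also assume $r\ge C_1L$.

**The instance.** Define
$$\tau^2=\frac{c_0k}{rNL},\qquad \rho^2=\frac{c_0}{L}\sqrt{\frac rk}.$$
From $\chi\ge(k/r)^{3/2}$, $\gamma T\ge\sqrt{dT}\ge\sqrt{kr}$, and $\nu\le1/r$, we obtain
$$\gamma T\tau^2\le\rho^2,\qquad k\tau^2\le c_0,\qquad N_1T\ge r^2\ge k,\qquad m_j\ge r/2.\tag{9}$$

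Let $G\in\mathbb R^{k\times r}$ have independent standard Gaussian entries. Let $\phi_j$ be $\tau$ times its $j$-th column, and let $w\in\mathbb R^r$ be its $i$-th row. Set
$$\theta^\star=\frac1{4\sqrt r}\sum_jw_jb_j,\qquad\text{so that}\qquad f=\frac{\tau}{4\sqrt r}Gw.$$
The law of $\mathcal D$ does not depend on $i$. We take $\mathcal D_0=\mathcal D$.

**The posterior.** Let $X_j\in\mathbb R^{m_j\times k}$ hold the first $k$ coordinates of the features in group $j$. Put $A_j=\alpha\tau X_j$ and $S_j=(I+A_j^\top A_j)^{-1}$. Given $\mathcal D$, the columns of $G$ are independent with laws $\mathcal N(\mu_j,S_j)$, where $\mu_j$ is the posterior mean. Given only the features, $\mu_j\sim\mathcal N(0,I-S_j)$.

**The coupling.** Draw $z\sim\mathcal N(0,I_r)$ and $g\sim\mathcal N(0,I_k)$, independently of each other and of $\mathcal D$. Define
$$f_0=\frac{\tau}{4\sqrt r}\Big(\sum_jz_j\mu_j+\|z\|g\Big).$$
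The pair $(\mathcal D_0,f_0)$ does not involve $i$.

Put $s_j=\sqrt{S_j(i,i)}$ and realize the $i$-th row of $G$ as $w_j=\mu_j(i)+s_jz_j$. Let $A_j'$ be $A_j$ without column $i$. Given $\mathcal D$ and $w$, the rest of column $j$ of $G$ is Gaussian. Its entry $l$ has mean $\mu_j(l)+S_j(l,i)z_j/s_j$, and its covariance is $(I+A_j'^\top A_j')^{-1}$.

We may therefore realize, for $l\ne i$,
$$(Gw)_l=\sum_jw_j\Big(\mu_j(l)+\frac{S_j(l,i)z_j}{s_j}\Big)+(\Xi^{1/2}g')_l,\qquad \Xi=\sum_jw_j^2(I+A_j'^\top A_j')^{-1},$$
where $g'$ is $g$ without entry $i$. Finally, draw $G$ from its conditional law given $(\mathcal D,w,Gw)$. This produces the correct joint law of $(G,\mathcal D)$. For $l\ne i$,
$$\frac{4\sqrt r}{\tau}\big(f(l)-f_0(l)\big)=\sum_jU_{jl}+\big((\Xi^{1/2}-\|z\|I)g'\big)_l,\tag{10}$$
where
$$U_{jl}=\mu_j(l)(w_j-z_j)+S_j(l,i)z_jw_j/s_j.$$

Below we intersect a bounded number of events. For sufficiently large $C$ and $C_1$, not depending on $c_0$, their total failure probability is at most $1/4$.

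**Basic events.** Standard chi-square and Gaussian operator-norm bounds, together with (9) and $r\ge C_1L$, give
$$\|X_je_l\|^2\le2m_j\ \text{ for all }j,l,\qquad \Big\|\sum_jX_j^\top X_j\Big\|\le9N_1T,$$
$$\|G\|\le3\sqrt k,\qquad \|w\|^2,\|z\|^2\in[r/2,2r].$$
Thus $\|\tau G\|\le1$ and $\|\theta^\star\|\le1/2$, so the instance is admissible. By (8) and (9),
$$\|A_je_l\|^2\le8\rho^2,\qquad \Big\|\sum_jA_j^\top A_j\Big\|\le18r\rho^2.$$
Since $0\preceq I-S_j\preceq A_j^\top A_j$, every entry of $I-S_j$ is at most $8\rho^2$ in absolute value. In particular, $s_j\ge1/2$.

Given such features, $\mu_j(l)$ and $w_j-z_j$ are centered Gaussians with variances at most $8\rho^2$ and $16\rho^2$. The variables $w_j$ and $z_j$ are standard Gaussians. A union bound gives, for all $j$ and $l$,
$$|\mu_j(l)|,\ |w_j-z_j|\le C\rho\sqrt L,\qquad |w_j|,\ |z_j|\le C\sqrt L.\tag{11}$$

**The first term of (10).** By (11), $|U_{jl}|\le C\rho^2L$. For fixed $l\ne i$, and without conditioning on any of the events above, the variables $U_{jl}$ are independent over $j$. They are also symmetric. Indeed, negating column $l$ of $X_j$ together with entry $l$ of $\mu_j$ preserves their joint law and negates $U_{jl}$.

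Hoeffding's inequality, conditional on their absolute values, and a union bound over $l$ give
$$\Big|\sum_jU_{jl}\Big|\le C\sqrt L\Big(\sum_jU_{jl}^2\Big)^{1/2}\le C\sqrt r\,\rho^2L^{3/2}.$$

**The second term of (10).** Given the features, the variables $w_j^2-z_j^2=(w_j-z_j)(w_j+z_j)$ are independent and centered, with variance at most $C\rho^2$. Chebyshev's inequality bounds their sum by $C\rho\sqrt r$ in absolute value. Hence $\big|\|w\|-\|z\|\big|\le C\rho$. Moreover,
$$0\preceq\|w\|^2I-\Xi\preceq\max_jw_j^2\sum_jA_j'^\top A_j'\preceq CLr\rho^2I.$$
Since $\|w\|^2\ge r/2$, these bounds imply
$$\big\|\Xi^{1/2}-\|z\|I\big\|\le C(\rho+L\sqrt r\rho^2).$$
The vector $g'$ is independent of this matrix. So the second term of (10) is at most $C\sqrt L(\rho+L\sqrt r\rho^2)$ in absolute value, for all $l\ne i$.

**Checking Lemma E.1.** For $l\ne i$, we have shown
$$|f(l)-f_0(l)|\le C\tau\big(\rho^2L^{3/2}+\rho\sqrt{L/r}\big).\tag{12}$$
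Here $\tau\rho^2L^{3/2}=c_0^{3/2}/\sqrt N$. Also $\tau\rho\sqrt{L/r}\le c_0/\sqrt N$, because $k\le r^2$. So (12) is at most $1/(6\sqrt N)$ for small $c_0$.

Given $\mathcal D$, the sum $\sum_jz_j\mu_j(l)$ is a centered Gaussian. By the bound on $\mu_j(l)$ in (11), its variance is at most $Cr\rho^2L\le Cr$. A further union bound gives $\|f_0\|_\infty\le C\tau\sqrt L$. With (12), this yields $|f(l)|\le C\tau\sqrt L$ for $l\ne i$. For large $C_1$, both bounds are at most $\tau\sqrt r/16$.

On the other hand, $f(i)=\tau\|w\|^2/(4\sqrt r)$ lies in $[\tau\sqrt r/8,\ \tau\sqrt r/2]$. Action $i$ therefore leads by at least $s=\tau\sqrt r/16$. For small $c_0$, we also have $|f(i)-f_0(i)|\le\tau\sqrt r\le\frac16\sqrt{k/N}$. Lemma E.1 gives
$$\mathfrak R\ge c\sqrt{kN/L}.$$
Together with Section E.3, this proves Theorem 6.1(a).

### E.5 Below the threshold

Assume $\gamma^2T\le cd$, $T\ge32r$, and $k\le\sqrt T\chi$. Put $s=c_0\sqrt{k/N}$, so that $\gamma^2Ts^4\le c_0^4$.

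There are $d'=d-k-r\ge d/4$ unused coordinates. Let $\zeta$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$ in these coordinates, and put $b=2se_i+\zeta$. With independent uniform signs $\varsigma_t$, set
$$\theta_t^\star=\vartheta_t+\varsigma_t\sqrt{2\nu}\,b,\qquad \theta^\star=b/2.$$
Here $\vartheta_t=\sqrt2\,\alpha u_j$ if task $t$ is in group $j<r$, and $\vartheta_t=0$ in group $r$. Then $f=se_i$, $\|\theta^\star\|\le1$, and $\|\theta_t^\star\|^2\le4\nu r+4\nu\le1$.

Write $\Theta^\star=[u_1\cdots u_{r-1}\ b]\,W$. The first factor has orthogonal columns of norm at least one. Every row of $W$ has squared norm at least $2\nu T$, and its first $r-1$ rows are orthogonal. Let $\Pi$ be the projection onto their span.

The Gram matrix of the normalized rows of $W$ has smallest eigenvalue $1-\|\Pi\varsigma\|/\sqrt T$. Since $\mathbb E\|\Pi\varsigma\|^2=r-1$, this eigenvalue is at least $1/2$ with probability at least $1-4r/T\ge7/8$. On that event the instance is admissible.

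Apply Lemma E.2 with each task as its own group and $h=\sqrt{2\nu}\,b$. Again $P_0$ does not depend on $i$. The variable $\langle\zeta,\zeta'\rangle$ is sub-Gaussian with variance proxy $1/d'$, so
$$1+4\,\mathrm{TV}^2\le e^{256\gamma^2Ts^4}\,\mathbb Ee^{16\gamma^2T\langle\zeta,\zeta'\rangle^2}\le e^{256c_0^4}\,(1-128\gamma^2T/d)^{-1/2}.$$
For small $c_0$ and $c$, this gives $\mathrm{TV}\le1/8$. Lemma E.1 with $f_0=0$ yields $\mathfrak R\ge c\sqrt{kN}$. Together with the case $k\le r$, this proves Theorem 6.1(b). ∎

### E.6 Proof of Corollary 6.2

The lower bounds are Theorem 6.1. For the upper bounds, the failure event adds at most $2N\delta=1$ to the expected regret.

When $\gamma\ge1$ and (2) holds, Theorem 5.2(a) gives $\widetilde O(\sqrt{ND(\chi)})$. When $\chi\ge r^{3/2}$, each of the four terms in Theorem 5.2(b) is at most $\sqrt T\chi$, because $T\ge r$.

It remains to obtain the caps $d$, $K$, and $N$. The regret never exceeds $2N$. Without source data, run Algorithm 2 with
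$$v_x=\Sigma^\dagger x,\qquad \widehat h_x=x^\top\Sigma^\dagger x,\qquad \beta=0,\qquad k=\min\{d,K\}.$$
The scores have average $\operatorname{rank}\Sigma\le k$. The selected actions therefore have zero bias and $v_x^\top\Sigma v_x\le2k$. The argument of Appendix D gives the standard rate $\widetilde O(\sqrt{N\min\{d,K\}})$.

All these bounds depend only on known parameters, so the learner can choose the best algorithm in advance. ∎
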